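# Sample compression through a black-box learner: a threshold at $d$ lies

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hsu, Poulis & Zhu (2019) observed that teaching a black-box learner is a kind of sample compression in which both the concept class and the learning algorithm are hidden. We ask how small such a compression can be as a function of the VC dimension $d$ alone. A teacher sends a few correctly labeled examples and some bits. The receiver must recover a binary target concept by training an unknown consistent, proper learner on subsets of those examples, flipping at most $\ell$ labels in each training set.

We find a threshold at $\ell=d$. With no flipped labels, $2^d-2$ examples are necessary in the worst case, however often the learner is retrained. The exponential scheme of Moran & Yehudayoff is therefore optimal in this setting up to a factor $O(d)$. For every fixed $\gamma>0$, the number of examples remains exponential when $\ell\le(1-\gamma)d$, and becomes polynomial when $\ell\ge(1+\gamma)d$.

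With $O(d\log d)$ flipped labels, our scheme has size $O(d^2\log^2 d)$. This matches the recent bound of Cai et al. (2026) for a receiver that knows the class. None of our results restricts running time.

## 1. Introduction

A few well-chosen examples can often stand in for a large data set. The theories of teaching and of sample compression both measure how few are needed, and both normally assume that the concept class is known. Dasgupta et al. (2019) dropped this assumption. Their learner is a black box that can be trained and probed, and their teacher steers it to the target with $O(t\log|\mathcal X|\log|\mathcal H|)$ examples. Here $\mathcal X$ is the instance space, $\mathcal H$ is the learner's class, and $t$ is the size of the smallest teaching set.

Sample compression asks for more: a bound that depends only on the VC dimension. One run of the learner cannot provide this. Suppose $\mathcal H$ consists of the target $h^*$ and all functions that differ from it at one point. The VC dimension is 1, but the learner can keep making a mistake until it has seen all of $\mathcal X$.

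Several runs can do better. In this example, a single *false* label determines the learner's hypothesis completely. If three copies of the learner are each given a false label on a different point, their majority vote is exactly $h^*$.

This suggests the following model. Let $\mathcal X=\{1,\dots,m\}$, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$, and let $h^*\in\mathcal H$. A *learner* maps each labeled set to a hypothesis in $\mathcal H$ consistent with it, and reports failure if there is none. The teacher communicates with an intermediary, the *tutor*, who knows neither $\mathcal H$ nor the learner's rule.

- The teacher, who knows everything, sends a set $K\subseteq\mathcal X$ of at most $k$ points with their true labels, together with $b$ bits.
- As often as it likes, the tutor gives a fresh copy of the learner a *lesson*. This is a labeled subset of $K$ in which at most $\ell$ labels have been flipped. We call the flipped labels *lies*.
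- The tutor may probe each trained copy anywhere in $\mathcal X$. A *prediction probe* returns the label assigned by that copy's hypothesis. An *uncertainty probe* returns the label shared by all hypotheses consistent with the lesson, or "?" if they disagree.
- The tutor must output $h^*$.

Let $k(d,\ell)$ be the least positive $k$ for which some tutor succeeds on every $m$, class, learner and target, with $b$ bounded independently of $m$. We address two questions.

- How many examples does an honest tutor need?
- How many lies does it take to bring that number down to a polynomial in $d$?

### 1.1. Contributions

**Theorem 1** *In the model above, the following hold.*

*(a) With no lies, $2^d-2\le k(d,0)\le O(d\,2^d)$.*

*(b) For every $\ell\le d$,*
$$k(d,\ell)\ \ge\ \frac1{d+1}\exp\Big(\frac{(d-\ell)^2}{4(d+1)}\Big)-2 .$$
*Hence $k(d,\ell)=2^{\Theta(d)}$ when $\ell\le(1-\gamma)d$ for a fixed $\gamma>0$.*

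*(c) If $\ell\ge(1+\gamma)d$ for a fixed $\gamma>0$, then $k(d,\ell)=O_\gamma(d^{2+2/\gamma})$.*

*(d) If $d\ge2$ and $\ell\ge d(1+\ln d)$, then $k(d,\ell)=O(d^2\log^2d)$.*

*The lower bounds allow both kinds of probe, and hold even with $b=o(m)$. The schemes in (c) and (d) use two extra bits per example and work with either kind of probe alone.*

The upper bound in (a) is due to Moran & Yehudayoff (2016). Our main contributions are the lower bounds and part (c). Together they locate the transition from exponential to polynomial size at $d$ lies, to first order.

The instance spaces behind (a) and (b) are enormous, so we also give a lower bound at a smaller scale. If $\ell\le d/2$ and $d$ is at least a sufficiently large constant times $\log^2k$, then $k$ examples fail already for some $m=2^{O(k^2)}$ (Theorem 5).

### 1.2. From instance spaces to samples

Given a class on an arbitrary domain and a finite realizable sample, take $\mathcal X$ to be the set of sample points. To predict at $x$, the tutor of Section 4 probes only the transmitted points and $x$ itself. It therefore defines a function on the whole domain. Thus (c) and (d) give sample compression schemes in the usual sense, with side information, and one reconstruction procedure serves every class.

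### 1.3. Related work: teaching and retraining

The teaching sets of Goldman & Kearns (1995) must work for every consistent learner, and we retain this worst-case view. Both kinds of probe come from Dasgupta et al. (2019), whose teacher was studied further by Cicalese et al. (2020). In those papers the goal is a single trained learner, and the guarantees are relative to an optimal teaching set.

Boosting (Freund, 1995) gives an honest tutor that needs $O(d\log m)$ examples. Breiman (2000) studied experimentally the practice of voting over classifiers trained on perturbed labels.

### 1.4. Related work: sample compression

Littlestone & Warmuth (1986) introduced sample compression, and Floyd & Warmuth (1995) asked whether size $O(d)$ is always possible. The first bound depending only on $d$ was given by Moran & Yehudayoff (2016).

Their scheme is an honest tutor in our sense. For each distribution on $\mathcal X$, some truthful lesson of size $O(d)$ forces error at most $1/3$. By the minimax theorem, some distribution over such lessons errs with probability at most $1/3$ at every point. The dual VC dimension is less than $2^{d+1}$, so some $O(2^d)$ of these lessons have a correct majority everywhere. This proves the upper bound in (a).

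Cai et al. (2026) recently obtained size $O(d^2\log^2d)$ for every VC class. We claim no priority for that size bound, or for any ingredient our proof may share with theirs. What (c) and (d) establish is a bound on the number of false labels that reconstruction needs. Part (a) shows that no polynomial-size scheme can be carried out by honestly retraining an arbitrary black box.

Exponential obstructions are known under other restrictions, such as embedding into extremal classes (Chase et al., 2024) or requiring the output to lie in $\mathcal H$ (arXiv:2612.44200). Our tutor may output any function. Alon et al. (2021) rule out bounded compression for partial concept classes, whereas our hard learners are proper for total classes.

We use several earlier ideas.

- The lower bound rests on digraphs that have no short cycles and in which every small set has a common out-neighbor. Their existence is due to Anbalagan et al. (2015), who used a theorem of Haight (1973).
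- The upper bound uses the stable committees of Jiang et al. (2020).
- Comparing sets of examples by how many hypotheses they leave is familiar from recursive teaching (Hu et al., 2017).
- Bays et al. (2021) write any concept as a majority vote of easily taught concepts. Theorem 6 has the same flavor, but all its lessons come from one set of polynomial size.

## 2. Lower bounds for tutors with few lies

Our hard learner knows the target but hides part of it. After each lesson it outputs 0 on a set of points, which we call a mask. The masks will overlap so that part of the target stays hidden from all lessons drawn from $K$.

A *$(k,\rho)$-masking system* on a finite set $Z$ assigns a mask $P(T)\subseteq Z$ to each $T\subseteq Z$ of size at most $k$, subject to three conditions.

- **(M1)** $P(T)\cap T=\emptyset$.
- **(M2)** For each $S\subseteq Z$ with $|S|\le k$, some point lies in $P(T)$ for all $T\subseteq S$.
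- **(M3)** Each point lies in at most $\rho$ distinct masks.

The first condition makes the learner consistent, the second hides the target, and the third controls the VC dimension. Define
$$\varphi(d,0)=2^d,\qquad \varphi(d,\ell)=\frac1{d+1}\exp\Big(\frac{(d-\ell)^2}{4(d+1)}\Big)\quad\text{for }1\le\ell\le d .$$

**Lemma 2** *Let $0\le\ell\le d$. Let $\mathcal B$ be a family of sets in which each point belongs to at most $r$ members, where $r<\varphi(d,\ell)$. Then $\{B\cup L: B\in\mathcal B,\ |L|\le\ell\}$ has VC dimension at most $d$.*

PROOF: Suppose a set $Q$ of $n=d+1$ points is shattered. If $\ell=0$, the $2^d$ subsets of $Q$ containing a given point come from distinct members of $\mathcal B$. Then $r\ge2^d$, a contradiction.

Otherwise put $i=\lceil (n-\ell)/2\rceil\ge1$ and $w=\lfloor(n-\ell)/2\rfloor$. For each $W\subseteq Q$ of size $w$, we can write $Q\setminus W=(B\cup L)\cap Q$. This $B$ avoids $W$ and contains at least $n-w-\ell=i$ points of $Q$.

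At most $nr$ members of $\mathcal B$ meet $Q$. A member containing at least $i$ points of $Q$ avoids a uniformly random $W$ with probability at most $(1-i/n)^w\le e^{-iw/n}$. Hence $nr\,e^{-iw/n}\ge1$. Both $i$ and $w$ are at least $(d-\ell)/2$, so $r\ge\varphi(d,\ell)$, again a contradiction. □

**Lemma 3** *Suppose $Z$ has a $(k,\rho)$-masking system with $\rho+1<\varphi(d,\ell)$. Let $M$ be a positive integer and $m=M|Z|$. Any tutor that always succeeds on $m$ points, using $k$ examples and at most $\ell$ lies per lesson, needs*
$$b\ \ge\ M-k\lg(2m+1).$$

PROOF: Identify $\mathcal X$ with $Z\times[M]$. For *every* function $h^*:\mathcal X\to\{0,1\}$ we construct a class and a learner. We describe a hypothesis by its error set, the set of points where it differs from $h^*$. Passing to error sets does not change the VC dimension.

*The class.* For each mask $P$, let
$$B_P=\{x\in P\times[M]: h^*(x)=1\}.$$
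Let $\mathcal B$ consist of these sets, all singletons, and the empty set. The class $\mathcal H$ has error sets $B\cup L$, where $B\in\mathcal B$ and $|L|\le\ell$. It contains $h^*$. Each point lies in at most $\rho+1$ members of $\mathcal B$, so the VC dimension is at most $d$ by Lemma 2.

*The learner.* Consider a lesson with at most $k$ points whose set of lies $L$ has size at most $\ell$. Let $T\subseteq Z$ be the projection of the lesson's points. The learner returns the hypothesis with error set $B_{P(T)}\cup L$. This hypothesis is 0 on $P(T)\times[M]$, is $1-h^*$ on $L$, and equals $h^*$ elsewhere. It is consistent with the lesson by (M1). On all other inputs, the learner returns any consistent hypothesis, if there is one.

After such a lesson, an uncertainty probe at a point of the lesson returns the label that was supplied. At any other point $x$ it returns "?", because the error sets $L$ and $L\cup\{x\}$ are both consistent with the lesson.

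*Counting.* Fix a message, and let $S$ be the projection of its set $K$. Take the point $z$ given by (M2). By (M1), $z\notin S$. Consider two targets that agree with the labels in the message and differ only on $\{z\}\times[M]$. Their learners answer every probe after every permitted lesson identically, so the tutor produces the same output for both.

The message is therefore correct for at most $2^{m-M}$ targets. There are at most $(2m+1)^k2^b$ messages, and each of the $2^m$ targets needs a correct one. □

We now give two masking systems. The first has very small $\rho$, and the second has a much smaller ground set.

### 2.1. Example 1: Digraphs without short cycles

We first construct a finite set $U$ and a map $f:U^k\to U$ with the following property. Draw an arc from each entry of each tuple $z\in U^k$ to $f(z)$. Then the resulting digraph has no closed walk of length between 1 and $k$.

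An element of $U$ is a binary vector with one coordinate $[w,i]$ for each word $w\in[k]^j$, $1\le j\le k$, and each $0\le i<j$. For $w$ of length $j$, define
$$f(u_1,\dots,u_k)[w,i]=\begin{cases}u_{w_i}[w,i-1]&\text{if }1\le i<j,\\ 1-u_{w_j}[w,j-1]&\text{if }i=0.\end{cases}$$

Take a walk $v_0\to\dots\to v_j$ with $1\le j\le k$. Let $w_i$ be the position of $v_{i-1}$ in a tuple that maps to $v_i$. For this word $w$,
$$v_0[w,0]=v_1[w,1]=\dots=v_{j-1}[w,j-1]=1-v_j[w,0].$$
Thus $v_j\ne v_0$, as required.

**Theorem 4** *Let $k\ge1$ and $0\le\ell\le d$ satisfy $k+2<\varphi(d,\ell)$. There is an $\alpha>0$, depending only on $k$, such that for infinitely many $m$, every successful tutor with $k$ examples and at most $\ell$ lies per lesson needs at least $\alpha m$ bits.*

PROOF: Let $Z=U^k$ and $P(\emptyset)=Z$. Take any nonempty $T\subseteq Z$ with $|T|\le k$.

Some $z\in T$ has the property that $f(z)$ is not an entry of any member of $T$. Otherwise we could find $z^1,\dots,z^j\in T$, with $j\le k$, such that $f(z^i)$ is an entry of $z^{i+1}$ for every $i$, taking indices cyclically. Then $f(z^1),\dots,f(z^j)$ would form a closed walk of length $j$.

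Fix such a $z$, and let $P(T)$ be the set of all tuples having $f(z)$ as an entry. Then (M1) holds.

For (M2), list a nonempty $S$ as $z^1,\dots,z^k$, with repetitions if necessary. The tuple $(f(z^1),\dots,f(z^k))$ lies in $P(T)$ for every $T\subseteq S$. The case $S=\emptyset$ is immediate.

Finally, a tuple lies in the mask $Z$ and in at most one further mask for each of its entries. So (M3) holds with $\rho=k+1$. Apply Lemma 3 with $M$ large, and take $\alpha=1/(2|Z|)$. □

This proves the lower bounds in Theorem 1.

### 2.2. Example 2: Tournaments

The ground set above is more than doubly exponential in $k$. It can be made far smaller if we exclude only cycles of length one and two.

**Theorem 5** *There is an absolute constant $a$ with the following property. If $k\ge2$, $d\ge a\lg^2k$ and $\ell\le d/2$, then for some $m\le2^{ak^2}$, no tutor always succeeds with $k$ examples, $2^{k^2}$ bits and at most $\ell$ lies per lesson.*

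PROOF: Erdős (1963) showed that there is a tournament on a set $U$ of $O(k^22^k)$ vertices in which any $k$ vertices have a common out-neighbor. Let $Z=U^k$, and let $f(z)$ be a common out-neighbor of the entries of $z$.

Write $z\to z'$ if $f(z)$ is an entry of $z'$. This implies that the tournament has an arc from $f(z)$ to $f(z')$. So the relation on $Z$ has no loops and no cycles of length two. Every nonempty subset of $Z$ therefore has a member that points to fewer than half of that subset.

Set $P(\emptyset)=Z$. For nonempty $T$ of size at most $k$, start with $T_0=T$. Choose $z^i\in T_{i-1}$ whose set $T_i$ of out-neighbors in $T_{i-1}$ has size less than $|T_{i-1}|/2$. After some $j\le\lceil\lg k\rceil$ steps, $T_j$ is empty. Let $P(T)$ consist of the tuples having all of $f(z^1),\dots,f(z^j)$ as entries.

Then $P(T)\cap T=T_j=\emptyset$, which is (M1). Condition (M2) holds with the same witness as in Theorem 4. Condition (M3) holds with $\rho=k^{\lceil\lg k\rceil}+1$.

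Since $\ell\le d/2$, we have $\varphi(d,\ell)\ge e^{d/32}/(d+1)$. This exceeds $\rho+1$ when $a$ is large enough. Also $|Z|=2^{O(k^2)}$, so some $M=2^{O(k^2)}$ satisfies $M-k\lg(2M|Z|+1)>2^{k^2}$. Lemma 3 completes the proof. □

In particular, no honest tutor has total message size polynomial in $d$ and $\log\log m$.

## 3. Teaching with more than $d$ lies

We now show that once $\ell>d$, there are lessons that leave the learner almost no freedom to hide the target.

Let $\mathcal E$ be the family of error sets of hypotheses in $\mathcal H$. It contains $\emptyset$ and has VC dimension at most $d$. Write a lesson as a pair $(L,N)$ of disjoint sets, where $L$ is labeled falsely and $N$ truthfully. Its version space is
$$V(L,N)=\{F\in\mathcal E: L\subseteq F,\ F\cap N=\emptyset\}.$$
The lesson *settles* $x$ if this version space is nonempty and none of its members contains $x$. After such a lesson, every learner predicts $h^*(x)$, and an uncertainty probe at $x$ also returns $h^*(x)$.

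### 3.1. A procedure for constructing lessons

Fix an integer $\ell>d$ and set
$$\Lambda=\frac{d+\ell}2,\qquad \eta=\frac{\ell-d}{24\ell},\qquad \epsilon=\frac{\eta}{4\Lambda},\qquad c=\Big\lceil\frac{32}\eta\Big\rceil,\qquad n=\Big\lceil \frac c\epsilon\Big\rceil,$$
$$\Gamma=\frac{2e\Lambda n}{\eta d},\qquad R=1+\Big\lfloor\frac{2\Lambda}{\eta}\,\Gamma^{2d/(\ell-d)}\Big\rfloor,\qquad \lambda=\frac{2\Lambda}{\eta R}.$$
These choices give $\epsilon\le1/2$ and $1/\lambda>\Gamma^{2d/(\ell-d)}\ge1$.

The procedure maintains a random *state* $s=(E,L,N)$, consisting of a lesson and a member $E$ of its version space. We write $V(s)$ for $V(L,N)$. Relative to a distribution $p$ on $\mathcal X$, we use two terms.

- A set $F\in V(s)$ is *far* if $p(F\setminus E)\ge\epsilon/c$.
- A point $x$ is *exposed* if $x\in F\setminus E$ for some $F\in V(s)$ that is not far.

Far sets can be removed with a few truthful examples, so exposed points are the real obstacle. The procedure in Figure 1 continues while some point is often exposed. In each round, a state occasionally moves to a far set, at the cost of one lie.

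The moves add little error at any one point. Their timing also leaves information in the final error set, and Sauer's lemma limits how much information there can be. Making moves rare increases the information carried by each lie. This is what brings the number of lies down to about $d$.

> 1. Start from $s_0=(\emptyset,\emptyset,\emptyset)$.
> 2. For rounds $i=1,2,\dots$:
>    - Choose $p$ by applying Lemma 7 to the distribution of $s_{i-1}$.
>    - If every point is exposed with probability at most $2\eta$, go to step 3.
>    - Otherwise, take the set $Y_i$ and the offer rule from Lemma 8.
>    - If the state receives an offer $F$, it *moves* with probability $\lambda$. To move, add one point of $Y_i\cap(F\setminus E)$ to $L$, and replace $E$ by $F$.
>    - In all cases, add $Y_i\setminus E$ to $N$, using the current $E$. The result is $s_i$.
> 3. Choose a set $Y_*$ that meets every difference $F\setminus F'$, with $F,F'\in\mathcal E$, whose $p$-mass is at least $\epsilon/c$. Add $Y_*\setminus E$ to $N$, and output $(L,N)$.

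*Figure 1. Construction of a random lesson. The choices of $p$, $Y_i$ and $Y_*$, and the decision to stop, depend only on the distribution of the state. They are not random.*

Every update preserves the condition $E\in V(L,N)$.

**Theorem 6** *For every $\ell>d$, there is a set $C\subseteq\mathcal X$ with*
$$|C|\le Rn+O(dn\log n)$$
*and a distribution over lessons on $C$, each containing at most $\ell$ lies, that settles every $x\in\mathcal X$ with probability at least $3/4$.*

### 3.2. Proof of Theorem 6

We use three published results.

- **Sauer (1972).** A class of VC dimension at most $d$ has at most $(ej/d)^d$ traces on a set of at most $j$ points, for $j\ge d$.
- **Haussler & Welzl (1987); Blumer et al. (1989).** For a family of VC dimension $O(d)$, a distribution $p$, and $0<\alpha\le1/2$, some set of size $O((d/\alpha)\log(1/\alpha))$ meets every member of $p$-mass at least $\alpha$.
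- **Jiang et al. (2020, Theorem 1).** Suppose finitely many voters have utilities over finitely many candidates. For each integer $c\ge1$ there are candidates $q_1,\dots,q_c$ such that, for every candidate $q$, at most a $32/c$ fraction of voters strictly prefer $q$ to all of $q_1,\dots,q_c$.

The last statement is the case of their theorem in which candidates have unit weight and voters judge a committee by its best member. It extends to any probability distribution on a finite set of voters. For rational probabilities, duplicate voters. For real probabilities, pass to a limit, using the fact that there are only finitely many committees.

For a state $s=(E,L,N)$ and a distribution $q$ on $\mathcal X$, define
$$u_s(q)=\big|\{F\in V(s): q(F\setminus E)\ge\epsilon\}\big|.$$

**Lemma 7** *For any random state $s$, there is a distribution $p$ on $\mathcal X$ such that, for every distribution $q$,*
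$$\Pr\big(u_s(q)>\text{the number of far sets in }V(s)\big)\le\eta .$$

PROOF: Regard states as voters and distributions as candidates, with utilities $u_s(q)$. There are finitely many states and finitely many utility profiles, so we may keep one candidate for each profile.

Take the committee $q_1,\dots,q_c$ from the theorem of Jiang et al., and let $p$ be its average. A set counted by any $u_s(q_a)$ is far relative to $p$. So the number of far sets is at least $\max_a u_s(q_a)$. The claim follows because $32/c\le\eta$. □

**Lemma 8** *Let $p$ be as in Lemma 7, and suppose some point $x_0$ is exposed with probability greater than $2\eta$. Then there are a set $Y$ of at most $n$ points and a randomized rule that offers each state either nothing or a set $F\in V(s)$, such that:*

1. *an offer is made with overall probability exactly $\eta/2$;*
2. *every offer satisfies $Y\cap(F\setminus E)\ne\emptyset$;*
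3. *for every $x$, the probability of an offer with $x\in F\setminus E$ is at most $2\epsilon\eta$.*

PROOF: Fix a distribution $q$, and let $q'=(1-\epsilon)q+\epsilon\,\delta_{x_0}$, where $\delta_{x_0}$ is the point mass at $x_0$.

Consider a state in which $x_0$ is exposed and every far set $F$ has $q(F\setminus E)\ge2\epsilon$. Then $u_s(q')$ counts all the far sets, since $2\epsilon(1-\epsilon)\ge\epsilon$. It also counts a set that exposes $x_0$, and that set is not far. By Lemma 7, such states have probability at most $\eta$. It follows that
$$\Pr\big(\text{some far }F\in V(s)\text{ has }q(F\setminus E)<2\epsilon\big)>\eta. \tag{1}$$

Let $\mathcal N$ be the set of nonnegative measures $\nu$ on pairs $(s,F)$, with $F$ far in $V(s)$, that have total mass $\eta$ and satisfy $\sum_F\nu(s,F)\le\Pr(s)$ for all $s$. This set is convex and compact. By (1), for every $q$ there is a $\nu\in\mathcal N$ with
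$$\sum_{s,F}\nu(s,F)\,q(F\setminus E)\le2\epsilon\eta .$$
The left side is bilinear in $\nu$ and $q$. By the minimax theorem, a single $\nu\in\mathcal N$ satisfies this inequality for all $q$, and in particular for all point masses.

Draw $n$ independent points from $p$. For each pair $(s,F)$ with $F$ far, they meet $F\setminus E$ with probability at least $1-(1-\epsilon/c)^n\ge1/2$. Hence some outcome $Y$ meets $F\setminus E$ on pairs of total $\nu$-mass at least $\eta/2$.

Restrict $\nu$ to those pairs, and scale it down to a measure $\nu'$ of mass exactly $\eta/2$. In state $s$, offer $F$ with probability $\nu'(s,F)/\Pr(s)$. All three properties follow. □

**Lemma 9** *The procedure reaches step 3 after fewer than $R$ completed rounds.*

PROOF: Suppose $R$ rounds are completed. Write $s_i=(E_i,L_i,N_i)$, and let
$$\Theta=E_R\cap(Y_1\cup\dots\cup Y_R).$$
Let $J_i$ indicate a move in round $i$. We claim that
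$$J_i=1\quad\Longleftrightarrow\quad \Theta\cap Y_i\not\subseteq E_{i-1}. \tag{2}$$
If the state moves, a point of $Y_i\setminus E_{i-1}$ enters $L$, and $L_i\subseteq L_R\subseteq E_R$. If it does not move, all of $Y_i\setminus E_{i-1}$ enters $N$, and $N_i\subseteq N_R$ is disjoint from $E_R$. This proves (2).

Given the history $s_{<i}$, the bit $J_i$ is thus a function of $\Theta$. It is also a function of $s_i$, since $L$ grows exactly when the state moves. Write $\mathrm{Ent}$ for entropy and $I$ for mutual information, both in nats. The chain rule gives
$$\mathrm{Ent}(\Theta)\ \ge\ I(\Theta;s_1,\dots,s_R)\ =\ \sum_{i=1}^R I(\Theta;s_i\mid s_{<i})\ \ge\ \sum_{i=1}^R\mathrm{Ent}(J_i\mid s_{<i}).$$

Let $\pi_i=\Pr(J_i=1\mid s_{<i})$. Then $\pi_i\le\lambda$ always, and $\mathbb E\,\pi_i=\lambda\eta/2$ by Lemma 8. Therefore
$$\mathrm{Ent}(J_i\mid s_{<i})\ \ge\ \mathbb E\Big[\pi_i\ln\frac1{\pi_i}\Big]\ \ge\ \frac{\lambda\eta}2\ln\frac1\lambda .$$
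Since $R\lambda\eta/2=\Lambda$, we obtain $\mathrm{Ent}(\Theta)\ge\Lambda\ln(1/\lambda)$.

On the other hand, $\Theta$ is a trace of $\mathcal E$ on a fixed set of at most $Rn$ points, and $Rn\ge d$. Sauer's lemma gives
$$\mathrm{Ent}(\Theta)\le d\ln\frac{eRn}d=d\ln\frac\Gamma\lambda .$$
Together, the two bounds give $(\Lambda-d)\ln(1/\lambda)\le d\ln\Gamma$. Equivalently, $1/\lambda\le\Gamma^{2d/(\ell-d)}$, contrary to the choice of $R$. □

We can now finish the proof of Theorem 6. Let $C$ be the union of the sets $Y_i$ and $Y_*$. Differences of two members of $\mathcal E$ form a family of VC dimension $O(d)$, because their growth function is at most the square of that of $\mathcal E$. We may therefore take $|Y_*|=O(dn\log n)$. With Lemma 9, this gives the stated bound on $|C|$.

Sum parts 1 and 3 of Lemma 8 over fewer than $R$ rounds. The final state satisfies
$$\mathbb E|L|\le R\lambda\cdot\frac\eta2=\Lambda,\qquad\quad \Pr(x\in E)\le R\lambda\cdot2\epsilon\eta=\eta\quad\text{for every }x .$$

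Step 3 removes every far set from the version space and retains $E$. So the output lesson settles $x$ unless $x\in E$ or $x$ was exposed just before step 3. The probability that it fails to settle $x$ is therefore at most $3\eta$.

By Markov's inequality, $\Pr(|L|\le\ell)\ge1-\Lambda/\ell=12\eta$. Condition on this event. Every lesson now has at most $\ell$ lies, and each point fails to be settled with probability at most $3\eta/(12\eta)=1/4$. □

## 4. Teaching the tutor how to weigh the lessons

The distribution in Theorem 6 may take many bits to describe. The teacher can instead convey an adequate substitute through a few more examples. The argument is the entropy projection used in totally corrective boosting (Warmuth et al., 2006), applied here to weights on lessons.

**Theorem 10** *Let $C$ be as in Theorem 6. There is a tutor, independent of the class and the learner, that recovers $h^*$ from at most $10|C|$ examples and two extra bits per example. It tells at most $\ell$ lies per lesson, and it can use either kind of probe alone.*

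### 4.1. Proof of Theorem 10

Let $\Sigma$ be the set of all lessons on $C$ with at most $\ell$ lies. Then $|\Sigma|\le3^{|C|}$. Fix one kind of probe. For $\sigma\in\Sigma$, let $v_\sigma(x)$ be $+1$ if probing $x$ after lesson $\sigma$ returns 1, and $-1$ if it returns 0. Let $v_\sigma(x)=0$ if the probe returns "?" or the learner reports failure.

The *margin* at $x$ of a distribution $w$ on $\Sigma$ is
$$(2h^*(x)-1)\sum_{\sigma}w_\sigma v_\sigma(x).$$
The distribution from Theorem 6 has margin at least $3/4-1/4=1/2$ everywhere.

For $D\subseteq\mathcal X$, let $w^D$ be the distribution of maximum entropy among those with margin at least $1/2$ at every point of $D$. The feasible set is nonempty, compact and convex, so $w^D$ exists and is unique.

The teacher starts with $D=\emptyset$. While $w^D$ has margin at most 0 at some point $x$, it replaces $D$ by $D'=D\cup\{x\}$. The margin at $x$ then rises by at least $1/2$, so $\|w^{D'}-w^D\|_1\ge1/2$. Entropy is 1-strongly concave in the $L_1$ norm, and $w^{D'}$ is feasible for $D$. Hence
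$$\mathrm{Ent}(w^D)-\mathrm{Ent}(w^{D'})\ \ge\ \tfrac12\|w^{D'}-w^D\|_1^2\ \ge\ \tfrac18 .$$
The process therefore ends with $|D|\le8\ln|\Sigma|\le9|C|$, and with positive margin everywhere.

The teacher sends $C\cup D$ with true labels. Two bits on each example indicate membership in $C$ and in $D$. The tutor gives every lesson in $\Sigma$ and probes the points of $D$, which allows it to compute $w^D$. It predicts 1 at $x$ exactly when $\sum_\sigma w^D_\sigma v_\sigma(x)>0$. This prediction equals $h^*(x)$ for every $x\in\mathcal X$. □

### 4.2. Proof of Theorem 1(c) and (d)

A larger allowance of lies can only help, so in each case we use the smallest permitted $\ell$.

For (c), take $\ell=\lceil(1+\gamma)d\rceil$. Then $\eta\ge\gamma/(24(1+\gamma))$, and each of $\Lambda$, $n$ and $\Gamma$ is $O_\gamma(d)$. The exponent $2d/(\ell-d)$ is at most $2/\gamma$, so $R=O_\gamma(d^{1+2/\gamma})$. Theorems 6 and 10 give a message of size
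$$O(Rn+dn\log n)=O_\gamma(d^{2+2/\gamma}).$$

For (d), take $\ell=\lceil d(1+\ln d)\rceil$. Then $\eta$ is bounded below by an absolute constant, $\Lambda$ and $n$ are $O(d\log d)$, and $\Gamma=d^{O(1)}$. The exponent is at most $2/\ln d$, so $\Gamma^{2d/(\ell-d)}=O(1)$ and $R=O(d\log d)$. Both $Rn$ and $dn\log n$ are $O(d^2\log^2d)$. □

## 5. The scope of the bounds

The teacher in the upper bounds does not actually need to know $\mathcal H$. Given access to the same black box, it can simulate the tutor on every short, correctly labeled message until one yields $h^*$. This search also tells at most $\ell$ lies per lesson. Neither the search nor the tutor is computationally efficient.

The lower bounds depend on two features of the model. Lessons contain only transmitted points, and the learner may be any consistent, proper rule. The bounds say nothing about a receiver that knows $\mathcal H$, and so they do not refute the linear sample compression conjecture.

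Theorem 1 locates the threshold only to first order. The growth of $k(d,\ell)$ when $\ell=(1+o(1))d$, and in particular that of $k(d,d)$, remains undetermined.
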